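# A SHORT PROOF OF THE UNBOUNDED BERGE MINIMUM THEOREM

Claude

*Autonomous unpublished manuscript*

This note concerns a parametric minimization problem with lower semicontinuous constraints and a continuous objective function that satisfies the moment condition. A short proof is given that the optimal value is continuous and that the multifunction of minimizers is upper semicontinuous. This contains the Minimum Theorem of Montes-de-Oca and Lemus-Rodríguez. Both conclusions are obtained by projecting level sets onto the parameter space. The proof needs no sequences, nets, closed graphs or selection theorems, and it quotes no earlier result on multifunctions.

*Keywords:* Berge's minimum theorem, moment condition, level set, discounted Markov decision process

*Classification:* 90C31, 54C60, 90C40

## 1. INTRODUCTION

Suppose that each parameter $x$ in a space $X$ determines a nonempty set $\gamma(x)$ of admissible actions in a space $A$, and that $G$ is a real function on $Gr(\gamma):=\{(x,a):x\in X,\ a\in\gamma(x)\}$. The optimal value and the set of minimizers at $x$ are

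$$G^*(x):=\inf_{a\in\gamma(x)}G(x,a),\qquad \gamma^*(x):=\{a\in\gamma(x):G(x,a)=G^*(x)\}. \tag{1}$$

If $G$ is continuous and $\gamma$ is continuous with compact values, then $G^*$ is continuous and $\gamma^*$ is upper semicontinuous, by Berge's theorem [1]. Montes-de-Oca and Lemus-Rodríguez [7, Theorem 3.1] reached the same conclusions on Borel spaces with closed values in place of compact ones. They assume that $G$ is nonnegative, is inf-compact in the action, and satisfies a moment condition. Their proof shows that the graph of $\gamma^*$ is compact over compact sets of parameters, and then extracts subsequences.

Feinberg, Kasyanov and Voorneveld [3], continuing [4], proved a more general theorem and pointed out that it implies that of [7]. Their proof is the closest antecedent of the present one. As explained in [2], it consists of three statements:

1. $G^*$ is lower semicontinuous;
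2. $G^*$ is upper semicontinuous;
3. $\gamma^*$ is upper semicontinuous.

The third has its own compactness argument, with nets of minimizers, followed by a characterization of upper semicontinuity in terms of nets. The textbook proof for compact values [8, Theorem 3.6] can also be adapted to the moment condition. It works with the sequential forms of both semicontinuities of a multifunction, and with convergent subsequences of minimizers.

The purpose of this note is to dispense with a separate argument for the third statement. Let $G_F(x)$ be the optimal value when the action is confined to a closed set $F$. The projection argument that proves the first statement shows, with no extra work, that every $G_F$ is lower semicontinuous. There is a minimizer in $F$ exactly when $G_F(x)\le G^*(x)$, and by the second statement this inequality defines a closed set of parameters. That is the definition of upper semicontinuity of $\gamma^*$.

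The ingredients are known. Projecting compact level sets to obtain lower semicontinuity of a value function appears in [3, Corollary 3.2] and [4, Corollary 3.2], which refer to Feinberg and Lewis [5, Proposition 3.1]. The second statement goes back to Berge [1]. Comparing the optimum over a closed set with the global optimum is the device used in statistics to prove the argmax continuous mapping theorem [9, Theorem 3.2.2]. What is offered here is their combination into a proof of the Minimum Theorem. The statements proved below are not claimed as new, since they follow from [3].

Section 2 fixes the definitions. Section 3 contains the theorem, its proof, two corollaries and an example. Section 4 recovers the application to discounted Markov decision processes. The conclusions are in Section 5, and the example is verified in the Appendix.

## 2. PRELIMINARIES

The abbreviations u.s.c. and l.s.c. stand for upper and lower semicontinuous. Unless more is specified, $X$ and $A$ are nonempty Hausdorff spaces, so the Borel spaces of [7] are included. The set $Gr(\gamma)$ carries the topology induced by $X\times A$, and $\inf\emptyset=+\infty$.

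**Definition 2.1.** A multifunction $\gamma$ from $X$ to $A$ is

(a) *u.s.c.* if every closed $F\subset A$ gives a closed set $\{x:\gamma(x)\cap F\neq\emptyset\}$;

(b) *l.s.c.* if every open $O\subset A$ gives an open set $\{x:\gamma(x)\cap O\neq\emptyset\}$.

These are the definitions used in [7]. As usual, a function $h:X\to(-\infty,+\infty]$ is l.s.c. if the sets $\{h\le r\}$, $r\in\mathbb R$, are closed, and u.s.c. if the sets $\{h<r\}$ are open.

**Remark 2.1.** Only the following facts about compactness will be needed for the theorem. Closed subsets and continuous images of compact sets are compact. Compact subsets of a Hausdorff space are closed. A continuous real function has a minimum on each nonempty compact set.

## 3. THE MINIMUM THEOREM

**The Moment Condition (MC)** [7]. The set $Gr(\gamma)$ is the union of an increasing sequence of compact sets $\mathbb K_n$ for which

$$\inf\{G(x,a):(x,a)\in Gr(\gamma)\setminus\mathbb K_n\}\to+\infty\qquad(n\to\infty).$$

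**Theorem 3.1.** Let $\gamma$ be l.s.c., and let $G:Gr(\gamma)\to\mathbb R$ be continuous and satisfy the MC. Then each $\gamma^*(x)$ is nonempty and compact, $G^*$ is finite and continuous, and $\gamma^*$ is u.s.c.

*Proof.* Let $p:Gr(\gamma)\to X$ be the projection. For closed $F\subset A$ and $r\in\mathbb R$, put

$$G_F(x):=\inf_{a\in\gamma(x)\cap F}G(x,a),\qquad L(F,r):=\{(x,a)\in Gr(\gamma):a\in F,\ G(x,a)\le r\}.$$

The set $L(F,r)$ is closed in $Gr(\gamma)$, and by the MC it lies in some $\mathbb K_n$, so it is compact. Hence the infimum $G_F(x)$ is attained whenever $\gamma(x)\cap F\ne\emptyset$: minimize $G$ over the compact set $L(F,r)\cap p^{-1}(x)$, with $r$ large enough to make this set nonempty. In particular, $G^*=G_A$ is finite, and $\{x\}\times\gamma^*(x)=L(A,G^*(x))\cap p^{-1}(x)$ is nonempty and compact.

Now consider the identities

$$\{G_F\le r\}=p\big(L(F,r)\big),\qquad \{G^*<r\}=p\big(\{G<r\}\big). \tag{2}$$

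The first holds by attainment, and the second by the definition of an infimum. The first set is compact, hence closed. The second set is open. Indeed, $\{G<r\}$ is a union of sets $(U\times O)\cap Gr(\gamma)$ with $U$ and $O$ open, and $p$ maps such a set onto $U\cap\{x:\gamma(x)\cap O\ne\emptyset\}$, which is open because $\gamma$ is l.s.c.

Thus every $G_F$ is l.s.c. and $G^*$ is u.s.c. Taking $F=A$ shows that $G^*$ is continuous. Finally, by attainment again,

$$\{x:\gamma^*(x)\cap F\ne\emptyset\}=\{G_F\le G^*\}, \tag{3}$$

and this set is closed, since its complement is $\bigcup_{r\in\mathbb R}\big(\{G^*<r\}\cap\{G_F>r\}\big)$. So $\gamma^*$ is u.s.c. $\square$

**Remark 3.1.** Theorem 3.1 of [7] has the further hypotheses that $X$ and $A$ are Borel spaces, that $\gamma$ is closed-valued and u.s.c., and that $G$ is nonnegative and inf-compact in the action. It is therefore a special case of the theorem just proved.

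**Corollary 3.1.** In the setting of Theorem 3.1, suppose that $\gamma^*(x)=\{f^*(x)\}$ for every $x\in X$. Then $f^*$ is continuous. This applies, in particular, if exactly one Borel function $f^*$ satisfies $f^*(x)\in\gamma^*(x)$ for all $x$.

*Proof.* For closed $F$, the set $(f^*)^{-1}(F)$ is the closed set in (3). For the last assertion, suppose that some $\gamma^*(x_0)$ contained a point $a\ne f^*(x_0)$. Changing the value of $f^*$ at $x_0$ to $a$ would give a second Borel function with the stated property. $\square$

The same proof gives the metric case of [3, Theorem 1.2] for continuous $G$.

**Corollary 3.2.** Let $X$ be a metric space, $\gamma$ l.s.c. and $G$ continuous. Instead of the MC, assume that $\{(x,a)\in Gr(\gamma):x\in\zeta,\ G(x,a)\le r\}$ is compact for all compact $\zeta\subset X$ and all $r\in\mathbb R$. Then the conclusions of Theorem 3.1 hold.

*Proof.* The MC served only to make the sets $L(F,r)$ compact. The proof of Theorem 3.1 therefore applies with $X$ replaced by any nonempty compact $\zeta\subset X$. In a metric space, continuity of a function and closedness of a set can be tested on compact subsets, because a convergent sequence together with its limit is compact. $\square$

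**Remark 3.2.** Corollary 3.2 covers the situation of [7, Remark 3.1(a)], in which $\gamma(x)=A$ is compact and $X$ is $\sigma$-compact, for every continuous $G$. Contrary to that remark, the MC itself may fail there, as $X=\mathbb R$, $A=\{0\}$, $G\equiv0$ shows.

The next example shows that the hypotheses on $\gamma$ omitted from Theorem 3.1 are real restrictions.

**Example 3.1.** Let $X=A=\mathbb R$, $\gamma(x)=(x,+\infty)$, and

$$G(x,a)=x^2+(a-x)+\frac1{a-x},\qquad a>x.$$

**Lemma 3.1.** Example 3.1 meets the hypotheses of Corollary 3.1, although $\gamma$ is neither closed-valued nor u.s.c.

## 4. DISCOUNTED MARKOV DECISION PROCESSES

Consider a Markov decision model $(X,A,\{A(x):x\in X\},Q,c)$ on Borel spaces, with cost $c\ge0$ and discount factor $\alpha\in(0,1)$; see [6]. Let $V^*\ge0$ be its optimal expected discounted cost. Take $\gamma(x)=A(x)$ and

$$G(x,a):=c(x,a)+\alpha\int V^*(y)\,Q(\mathrm dy\,|\,x,a),\qquad (x,a)\in Gr(\gamma). \tag{4}$$

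**Assumption 4.1.**

(a) The optimality equation $V^*=G^*$ holds.

(b) The multifunction $\gamma$ is l.s.c.

(c) Both $c$ and the integral in (4) are finite and continuous on $Gr(\gamma)$.

(d) The cost $c$ satisfies the MC.

**Remark 4.1.** By [6, Theorem 4.2.3], part (a) holds when $c$ is l.s.c. and inf-compact in the action, $Q$ is strongly continuous, and some policy has finite cost from every initial state. Hence Assumptions 4.1 and 4.2 of [7] imply the assumption above, and the following result contains [7, Theorem 4.1].

**Theorem 4.1.** Under Assumption 4.1, $V^*$ is continuous and the minimizers in the optimality equation form a u.s.c. multifunction. If there is only one Borel selector $f^*$ of these minimizers, then $f^*$ is continuous.

*Proof.* The function $G$ in (4) is continuous. Since $G\ge c$, it satisfies the MC with the same compact sets as $c$. Theorem 3.1 and Corollary 3.1 now apply. $\square$

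## 5. CONCLUSIONS

For a continuous objective function, each of the two remaining hypotheses of Theorem 3.1 has a single role. The moment condition makes the level sets compact, and lower semicontinuity of the constraints makes the projection open. Once the value function is considered on every closed set of actions, the identities (2) and (3) give both conclusions of the Minimum Theorem, and no limit of minimizers has to be taken.

## APPENDIX: PROOF RELATED TO EXAMPLE 3.1

*Proof of Lemma 3.1.* The function $G$ is continuous on $Gr(\gamma)$. For any $O\subset\mathbb R$,

$$\{x:\gamma(x)\cap O\neq\emptyset\}=\bigcup_{a\in O}(-\infty,a)$$

is open, so $\gamma$ is l.s.c. The compact sets

$$\mathbb K_n=\{(x,a):|x|\le n,\ 1/n\le a-x\le n\}$$

increase to $Gr(\gamma)$. At a point of $Gr(\gamma)\setminus\mathbb K_n$, one of the three nonnegative terms of $G$ exceeds $n$, so the MC holds. Since $t+1/t$ has its only minimum on $(0,\infty)$ at $t=1$, it follows that $\gamma^*(x)=\{x+1\}$.

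Finally, no $\gamma(x)$ is closed. For $F=\{0\}$, the set $\{x:\gamma(x)\cap F\ne\emptyset\}=(-\infty,0)$ is not closed, so $\gamma$ is not u.s.c. $\square$
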